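# Independent Learning of Stable Mixtures in Performative Markov Games: A Sharp Threshold and an Exponentially Small Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In performative reinforcement learning, rewards and transitions react to the deployed policies. The best known guarantee of global stability for mixtures of policies has an error floor that is linear in the strength of the transition response. We determine the optimal floor. Suppose that the log transition probabilities faced by each agent are $L$-Lipschitz in the joint policy, while the rewards respond arbitrarily. For discount factor $\gamma$, the smallest stability gap reachable with polynomially many deployments is
$$\exp\Big(-(1+o(1))\,\frac{\operatorname{arccosh}(1/\gamma)}{L}\Big)\qquad (L\to0).$$
Independent learners attain it without any potential structure, in polynomial time when the discount factor and the number of actions are fixed. Improving the exponent takes exponentially many deployments, even for one agent with fixed rewards. The formula comes from a sharp threshold: when log visitation probabilities are $\theta$-Lipschitz, every accuracy can be guaranteed with polynomially many deployments if and only if $\theta\le1$.

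## 1 INTRODUCTION

A deployed policy can change the environment in which it acts. Performative reinforcement learning (PRL) therefore looks for policies that are optimal in the environment they create (Mandal et al., 2023). Sahitaj et al. (2025) brought this question to independent learning in Markov Potential Games (MPGs). They proposed weaker equilibrium concepts as a route to general finite-time guarantees.

In supervised learning with convex losses, mixtures provide such a concept. The iterates of any no-regret algorithm form a stable mixture, however the data respond (Farina and Perdomo, 2026a). Mandal (2026) showed that this fails in PRL. His algorithm tolerates arbitrary reward response, but its gap has a floor proportional to the range of the transition kernel. He also showed that such a floor is necessary when only the range is restricted.

The standard model of performativity assumes a Lipschitz response. We ask how stable a learned mixture can be in that model. Our results are the following.

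- **Optimal Error Floor:** When transition probabilities change in proportion to their size, the floor is exponentially small. We find its exponent, including the leading constant (Theorem 1).
- **Sharp Threshold:** The floor disappears exactly when log visitation probabilities are at most $1$-Lipschitz (Theorem 2).
- **Independent Algorithms:** One tracking procedure gives all our upper bounds. Each agent uses only its own induced decision problem and a common clock. We give polynomial-time and sample-based versions (Theorems 3–5).
- **Lower Bounds:** Our lower bounds are unconditional and apply to arbitrary mixtures (Theorem 6). Our sensitivity conditions count the influence of the other agents on an agent's transitions. This is necessary even in identical-interest games (Theorem 7).

**Table 1:** Smallest gap reachable with polynomially many deployments, for fixed $\gamma$. Here $\chi=\operatorname{arccosh}(1/\gamma)$, $A$ bounds the number of actions, and $1/M$ bounds state visitation from below. The middle column follows from Mandal (2026) for one agent.

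| Response of the induced transitions | Previous bound | This paper |
|---|---|---|
| Log kernel $L$-Lipschitz | $O(L)$ | $e^{-(1+o(1))\chi/L}$ |
| Log visitation $\theta$-Lipschitz | – | $0$ if and only if $\theta\le1$ |
| Kernel $\omega$-Lipschitz, $M\omega\sqrt A\le(1-\gamma)/8$ | $O(\omega)$ | $0$, in polynomial time |
| Kernel $\omega$-Lipschitz | $O(\omega)$ | $\Theta(\omega)$ |

## 2 RELATED WORK

**Markov Potential Games.** Independent policy gradient converges in MPGs (Leonardos et al., 2022; Ding et al., 2022). Sahitaj et al. (2025) and Mandal (2026) extend this analysis to performative MPGs. The former also state a bound of vanishing regret for a regularized natural gradient method, which we revisit in Section 6. Our upper bounds allow general-sum rewards but restrict coupling through the transitions.

**Performative Prediction.** Perdomo et al. (2020) showed that retraining converges when it is a contraction. Anagnostides et al. (2026) showed that finding a single stable model is intractable just beyond that regime, and we use their device of damping a hard map. Mixtures avoid this barrier (Farina and Perdomo, 2026a,b). We show that in PRL a threshold exists for mixtures as well.

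**Performative Reinforcement Learning.** The closest work is Mandal (2026), whose notion of global stability we adopt. His nonexistence example uses a discontinuous response and compares the learner with two policies that each commit to one action. Our lower bounds use the same comparison. For online MDPs, Jin et al. (2023) obtain regret linear in the total corruption of the transitions.

**Regret and Fixed Points.** Our algorithms follow the template of Gordon et al. (2008): learn over deviations and play a fixed point. The map whose fixed point we need is the classical conversion of occupancy measures into Markov policies (Derman and Strauch, 1966). Our treatment of invalid forecasts is inspired by the semi-separation method of Daskalakis et al. (2025). For lower bounds, we use the observation that a mixture cannot cancel a squared fixed-point residual (Zhang et al., 2025). Our hard map is a variant of those of Hirsch et al. (1989), Babichenko (2016) and Rubinstein (2016).

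## 3 FORMAL SETTING

### 3.1 Performative Markov Game

We use the model of Sahitaj et al. (2025). There are $n$ agents, $S$ states, at most $A$ actions per agent, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Let $\Pi_i$ be the set of stationary policies of agent $i$. On $\Pi=\prod_i\Pi_i$ we use the distance
$$\|\pi-\pi'\|=\max_{i,s}\|\pi_i(\cdot|s)-\pi_i'(\cdot|s)\|_1\le2 .$$

Deploying $\pi\in\Pi$ produces a Markov game $\mathcal G(\pi)$ with kernel $P_\pi$ and rewards $r_{i,\pi}\in[0,1]$. The game is a *performative MPG* if every $\mathcal G(\pi)$ is an MPG, as happens when the agents share one reward. We assume nothing about the maps $\pi\mapsto r_{i,\pi}$.

Averaging over the actions of the others gives the *induced MDP* of agent $i$. Its kernel is
$$P_{i,\pi}(s'|s,a)=\sum_{a_{-i}}\pi_{-i}(a_{-i}|s)\,P_\pi(s'|s,a,a_{-i}),$$
and its reward $\bar r_{i,\pi}$ is defined in the same way. Our upper bounds use only these MDPs, so they also apply when each agent has its own local state space.

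A *deviation* $\sigma$ is a policy for the induced MDP. It is either stationary or *history-dependent*, meaning that it may depend on past states and the agent's own past actions. Its occupancy measure and normalized value are
$$\mu^\sigma_{i,\pi}(s,a)=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr[s_h=s,a_h=a],\qquad J^\sigma_{i,\pi}=\langle\mu^\sigma_{i,\pi},\bar r_{i,\pi}\rangle\in[0,1].$$
We write $\mu^\sigma_{i,\pi}(s)$ for the state marginal.

We need two standard facts. Let $\mathrm{Adv}_{i,\pi}$ be the advantage function of $\pi_i$ in the induced MDP. It is bounded by $1/(1-\gamma)$ and has mean zero under $\pi_i(\cdot|s)$. The performance difference lemma (Kakade and Langford, 2002) states that
$$J^\sigma_{i,\pi}-J^{\pi_i}_{i,\pi}=\langle\mu^\sigma_{i,\pi},\mathrm{Adv}_{i,\pi}\rangle.\tag{1}$$
If the rows of two kernels differ by at most $\zeta$ in $\ell_1$, then by coupling, the two occupancy measures of any policy satisfy
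$$\|\mu-\mu'\|_1\le\gamma\zeta/(1-\gamma).\tag{2}$$

### 3.2 Solution Concept

**Definition 1 (Stability gap).** For a distribution $\nu$ on $\Pi$, let
$$\mathrm{Gap}(\nu)=\max_i\max_{\sigma\in\Pi_i}\mathbb E_{\pi\sim\nu}\big[J^\sigma_{i,\pi}-J^{\pi_i}_{i,\pi}\big].$$

The environment responds to the realized policy $\pi$. Up to the factor $1-\gamma$, this is the global stability gap of Mandal (2026). For a point mass it measures the violation of performatively stable equilibrium. Without performative effects it is the coarse correlated equilibrium gap over stationary policies.

### 3.3 Learning Objective

A learner deploys policies adaptively and then outputs a mixture. In our upper bounds, each agent sees only its induced MDP after a deployment, or samples from it in Section 5.2. In our lower bounds, the learner may be centralized, randomized and computationally unbounded. It sees all of $\mathcal G(\pi)$ and may output any distribution on $\Pi$.

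## 4 CHARACTERIZATION OF THE LEARNABLE GAP

**Definition 2 (Responsiveness).** A game is *$L$-responsive* if, for all $i,\pi,\pi',s,a,s'$,
$$P_{i,\pi}(s'|s,a)\le e^{L\|\pi-\pi'\|}P_{i,\pi'}(s'|s,a).$$

An example is a logit response $P_{i,\pi}(s'|s,a)\propto P^0_i(s'|s,a)e^{f_{i,s,a,s'}(\pi)}$ with $(L/2)$-Lipschitz scores $f$.

Fix $\gamma$ and $A\ge2$, and put $\chi=\operatorname{arccosh}(1/\gamma)$. Let $\epsilon^*(L)$ be the infimum of the expected gaps that a learner can guarantee on all $L$-responsive games with $\mathrm{poly}(S,n)$ deployments.

**Theorem 1.** *As $L\to0$,*
$$\epsilon^*(L)=\exp\big(-(1+o(1))\,\chi/L\big).$$
*Independent learners attain the upper bound, even against history-dependent deviations. Their number of deployments does not depend on $S$ or $n$, and each uses $\mathrm{poly}(S)$ arithmetic operations. The lower bound holds for one agent with fixed rewards and up to $e^{\Omega(LS)}$ deployments.*

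As $\gamma\to1$, we have $\chi\sim\sqrt{2(1-\gamma)}$. The exponent thus compares $L$ with the inverse square root of the horizon.

The reason for this formula is a threshold in terms of visitation probabilities.

**Theorem 2.** *Consider the games in which $\mu^\sigma_{i,\pi}(s)\le e^{\theta\|\pi-\pi'\|}\mu^\sigma_{i,\pi'}(s)$ for all $i,s,\pi,\pi'$ and $\sigma\in\Pi_i$.*

- *If $\theta\le1$, independent learners reach any gap $\epsilon>0$ with $\mathrm{poly}(S,A,\frac1{1-\gamma},\frac1\epsilon)$ deployments.*
- *If $\theta>1$, reaching some positive gap that depends only on $\theta$ and $\gamma$ requires $e^{\Omega(S)}$ deployments.*

Both upper bounds follow from a condition that separates proportional changes in visitation from the rest. For real vectors $y,y'$ and $\delta\ge0$, define the convex function
$$\Psi_\delta(y,y')=\sum_j\Big(|y_j-y'_j|-\delta\,\frac{y_j+y'_j}{2}\Big)_+ .$$

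**Definition 3 (Sensitivity).** A game is *$(\theta,\beta)$-sensitive* if, for all $i,\pi,\pi'$ and $\sigma\in\Pi_i$,
$$\Psi_{\theta\|\pi-\pi'\|}\big(\mu^\sigma_{i,\pi},\mu^\sigma_{i,\pi'}\big)\le\beta\|\pi-\pi'\|.$$

We will show that for $\theta<1$ the floor is $O(\beta)$. In a responsive game, the log-likelihood ratio of a trajectory behaves like a random walk with steps of size $L$. It rarely reaches $\theta$ within the discounted horizon.

**Lemma 1.** *Let $\theta\in(0,1)$ and $0<L\le\theta\chi/3$. Every $L$-responsive game is $(\theta,\beta)$-sensitive, also for history-dependent deviations, with*
$$\beta=\frac{15}{1-\theta^2}\,e^{-\theta^2\chi/L}.$$

All proofs are in Appendix A.

## 5 INDEPENDENT TRACKING METHODS

Suppose that an agent holds a distribution over deviations, with average occupancy measure $y$ in the current environment. If $\pi_i(a|s)\propto y(s,a)$, then by (1) these deviations gain nothing on average, whatever the rewards. The difficulty is that $y$ changes once this policy is deployed. The agents therefore track $y$ with steps clipped to shrinking radii.

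**Clipped tracking.** Fix $\epsilon\in(0,1/2]$ and $q\in(0,1)$, and set
$$\delta_k=2q^k,\qquad\xi=\frac{(1-\gamma)\epsilon}{16},\qquad K=\Big\lceil\frac{\log(1/\xi)}{1-q}\Big\rceil .$$
Then $\delta_K+2\xi\le(1-\gamma)\epsilon/4$. In each epoch $t=1,\dots,T$, agent $i$ starts from the uniform policy $x^0$ and repeats the following for $k=0,\dots,K$.

1. Deploy $\pi_i^{t,k}=(1-\xi)x^k+\xi\cdot\mathrm{uniform}$.
2. Use the induced MDP to compute a *forecast* $y^k$, a real vector indexed by state–action pairs.
3. At each state $s$, move $x^k(\cdot|s)$ straight toward the distribution proportional to $y^k(s,\cdot)_+$. Stop on arrival or after $\ell_1$ distance $\delta_k$, and do not move if $y^k(s,\cdot)_+=0$. This gives $x^{k+1}$.

The output $\nu_T$ is uniform on the policies $\pi^t:=\pi^{t,K}$. If the agents stop after a common, uniformly random epoch, $\nu_T$ is also the law of their last policy.

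Define the finite constants
$$B_q=\frac4{1-q}\prod_{k\ge1}\frac{1+q^k}{1-q^k},\qquad C_q=\frac{2B_q}{1-q},\qquad\Lambda=6+4B_qK.$$
We score any sequence $\mathbf y=(y^0,\dots,y^K)$ by
$$U_t(\mathbf y)=(1-\gamma)\langle y^K,\mathrm{Adv}_{i,\pi^t}\rangle-\|(-y^K)_+\|_1-(\delta_K+2\xi)\|y^K\|_1-B_q\sum_{k=1}^K\Psi_{\delta_k}(y^{k-1},y^k).$$

**Lemma 2 (Tracking).**

1. *$U_t$ is concave, and $\Lambda$-Lipschitz for the norm $\max_k\|y^k\|_1$.*
2. *The agent's own forecasts satisfy $U_t(\mathbf y)\le0$, however they are computed.*
3. *Suppose that the game is $(\theta,\beta)$-sensitive and $(1-\xi)\theta\le q$. For every deviation $\sigma$ that satisfies the inequality of Definition 3,*
$$U_t\big((\mu^\sigma_{i,\pi^{t,k}})_k\big)\ge(1-\gamma)\big(J^\sigma_{i,\pi^t}-J^{\pi_i^t}_{i,\pi^t}-\epsilon/4\big)-C_q\beta .$$

It remains to choose the forecasts by online learning.

### 5.1 Independent Learning with Oracle

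**Exponential weights.** Each agent keeps a distribution $p_t$ on a finite net of $\Pi_i$ and forecasts $y^k=\mathbb E_{\sigma\sim p_t}\mu^\sigma_{i,\pi^{t,k}}$. After the epoch, it updates $p_t$ by exponential weights with payoffs $J^\sigma_{i,\pi^t}$.

**Theorem 3.** *Let the game be $(\theta,\beta)$-sensitive. Take $q=\theta$ if $\theta\in(0,1)$, and $q=1-\xi$ if $(\theta,\beta)=(1,0)$. After $T=O\big(SA\epsilon^{-2}\log\frac{A}{(1-\gamma)\epsilon}\big)$ epochs of $K+1$ deployments each,*
$$\mathrm{Gap}(\nu_T)\le\epsilon+\frac{C_q\beta}{1-\gamma}.\tag{3}$$

**Gradient ascent.** The net is exponentially large. For an efficient method, we make the forecasts linear in a parameter $w$ in a Hilbert space and run gradient ascent on $U_t$. These forecasts need not be occupancy measures, because the penalties in $U_t$ account for any violation. Time is counted in arithmetic operations.

**Theorem 4.**

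*(a) Let the game be $(\theta,\beta)$-sensitive with $\theta\in(0,1)$, and take $q=\theta$. Suppose that agent $i$ knows a kernel $Q_i$ with $P_{i,\pi}\le\Gamma Q_i$ entrywise for all $\pi$. For fixed $\gamma,A,\Gamma,\theta$, independent learners achieve (3) with $\mathrm{poly}(1/\epsilon)$ deployments and $\mathrm{poly}(S,1/\epsilon)$ time each. If Definition 3 holds for history-dependent deviations, so does (3).*

*(b) Suppose that $\|P_{i,\pi}(\cdot|s,a)-P_{i,\pi'}(\cdot|s,a)\|_1\le\omega\|\pi-\pi'\|$ always holds, and that $\mu^\sigma_{i,\pi}(s)\ge1/M$ for all $i,\pi,s$ and $\sigma\in\Pi_i$. If $M\omega\sqrt A\le(1-\gamma)/8$, independent learners reach any gap $\epsilon$ in time $\mathrm{poly}(S,A,\frac1{1-\gamma},\frac1\epsilon)$.*

Part (b) uses additive sensitivity and positive visitation, the two kinds of assumption made by Sahitaj et al. (2025). Its condition on $\omega$ does not involve $\epsilon$, so there is no floor.

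### 5.2 Independent Learning without Oracle

Now suppose that each agent sees only the states, its own actions and its own rewards along trajectories of the deployed policy.

**Theorem 5.** *Let the game be $(\theta,\beta)$-sensitive for a fixed $\theta\in(0,1)$, and suppose that $\mu^{\pi_i}_{i,\pi}(s)\ge1/M$ for all $i,\pi,s$. Run the method of Theorem 3 on empirical induced MDPs. Then (3) holds with probability at least $1-p$, using $\mathrm{poly}(S,A,M,\frac1{1-\gamma},\frac1\epsilon,\log\frac np)$ trajectories.*

## 6 LOWER BOUNDS

**Theorem 6.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $\gamma\in(0,1)$ and $\eta,\omega,L\in(0,1]$. Take any learner that makes at most $e^{cd}$ deployments. Each class below contains a game with one agent and two actions on which the learner's expected gap is at least the stated amount.*

*(a) Games with $d+2$ states that satisfy the condition of Theorem 2 with $\theta=1+\eta$: gap $c\gamma\eta^4$.*

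*(b) Games with $d+2$ states that are $(0,\omega)$-sensitive and whose kernel rows are $\omega$-Lipschitz in $\ell_1$: gap $c\gamma\omega$.*

*(c) $L$-responsive games with $O(d/L)$ states and fixed rewards: gap $c\gamma^3\eta^4L\,e^{-(1+\eta)\chi/L}$.*

*Proof sketch.* We arrange that the two constant policies gain, on average, the squared residual of a hard fixed-point problem. This holds at every deployed policy, so mixing cannot cancel the gain. In (c), a random walk between barriers at distance about $1/L$ amplifies the weak response beyond the threshold. It reaches the upper barrier with discounted probability about $e^{-\chi/L}$. ∎

*Remark.* The games in (a) satisfy Assumptions 1 and 2 of Sahitaj et al. (2025) with parameters polynomial in $S$. Their performative regret bounds the gap of the uniform mixture of the iterates. Hence the polynomial bound for vanishing regret in their Theorem 5 cannot hold as stated. Its proof bounds an $\ell_1$ distance by a multiple of the KL divergence, where Pinsker's inequality gives only the square root.

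Definition 2 restricts the induced kernels $P_{i,\pi}$. Restricting only $P_\pi$ does not give an exponentially small floor, even in performative MPGs.

**Theorem 7.** *For each $\gamma$ there is a constant $C$ with the following property. Let $0<L\le1/2$ and $d\ge d_0$, and take any learner with at most $e^{cd}$ deployments. Its expected gap is at least $L^C$ on some two-agent identical-interest game that has $O(d\log(1/L))$ states and satisfies $P_\pi\le e^{L\|\pi-\pi'\|}P_{\pi'}$ entrywise.*

## 7 CONCLUSION

The learnability of stable mixtures is governed by the relative sensitivity of state visitation, with a threshold at $1$. Under a weak proportional response, only rare trajectories cross this threshold, and their discounted probability gives the optimal floor. Two questions remain open. One is whether the exponentially small floor can be reached in time polynomial in $A$ and $1/(1-\gamma)$ as well. The other is the exact floor for strongly coupled potential games.

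## A PROOFS AND DERIVATIONS

### A.1 From Responsiveness to Sensitivity – Proof of Lemma 1

Let $\ell=\|\pi-\pi'\|\in(0,2]$. Run $\sigma$ and, independently, stop after $h$ transitions with probability $(1-\gamma)\gamma^h$. Let $p,p'$ be the laws of the stopped history under $P_{i,\pi}$ and $P_{i,\pi'}$. They have the same support.

The occupancy measures are the laws of the last state–action pair. Each summand of $\Psi$ is convex and positively homogeneous, hence subadditive, so merging outcomes cannot increase $\Psi$. It therefore suffices to bound $\Psi_{\theta\ell}(p,p')$.

Put $W=\ell^{-1}\log(p'/p)$. The policy factors cancel, so $W$ is a sum with one increment per transition. Each increment lies in $[-L,L]$ and, by Jensen's inequality, has nonpositive conditional mean under $p$. Let $\lambda=\theta\chi/L\ge3$. On $[-L,L]$ we have $e^{\lambda x}\le\cosh(\lambda L)+(x/L)\sinh(\lambda L)$. Hence
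$$\mathbb E_pe^{\lambda W}\le\sum_{h\ge0}(1-\gamma)\gamma^h\cosh(\theta\chi)^h=\frac{1-\gamma}{1-\gamma\cosh(\theta\chi)}\le\frac1{1-\theta^2}.$$
The last step uses $\cosh(\theta\chi)-1\le\theta^2(\cosh\chi-1)=\theta^2(1-\gamma)/\gamma$.

Consider a history with $p'\ge p$. Since $(p'-p)/(p'+p)=\tanh(\ell W/2)\le\ell W/2$, it contributes to $\Psi_{\theta\ell}$ only if $W>\theta$. Its contribution is then at most
$$\ell(W-\theta)p'\le\ell p\,(W-\theta)e^{2W}\le\ell p\,e^{2\theta}e^{\lambda(W-\theta)},$$
because $W-\theta\le e^{(\lambda-2)(W-\theta)}$. These contributions sum to at most $\ell e^2e^{-\lambda\theta}/(1-\theta^2)$. Exchanging $\pi$ and $\pi'$ gives the same bound for the remaining histories, and $2e^2<15$. ∎

### A.2 Tracking – Proof of Lemma 2

For a nonnegative vector $v$ and a distribution $x$, let $\mathrm{res}(v,x)=\big\|v-\|v\|_1x\big\|_1$.

**Lemma 3.** *Let $v,v'\ge0$, $\delta\in(0,2)$ and $\lambda=(2+\delta)/(2-\delta)$. Then*
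$$\big(\mathrm{res}(v',x)-\delta\|v'\|_1\big)_+\le\lambda\,\mathrm{res}(v,x)+\frac{4\,\Psi_\delta(v,v')}{1-\delta/2}.$$

*Proof.* Let $u$ be $v'$ clipped coordinatewise to $[v/\lambda,\lambda v]$. The $a$-th summand of $\Psi_\delta(v,v')$ equals
$$(1-\delta/2)(v'_a-\lambda v_a)_++(1+\delta/2)(v_a/\lambda-v'_a)_+ .$$
Thus $\|v'-u\|_1\le\Psi_\delta(v,v')/(1-\delta/2)$. The function $\mathrm{res}(\cdot,x)-\delta\|\cdot\|_1$ is $4$-Lipschitz in $\ell_1$. It remains to show that $\mathrm{res}(u,x)-\delta\|u\|_1\le\lambda\,\mathrm{res}(v,x)$.

This is trivial if $v=0$. Otherwise let $\hat u,\hat v$ be the normalizations of $u,v$. If a set has $\hat v$-mass $0$ or $1$, it has the same $\hat u$-mass. If it has $\hat v$-mass $p\in(0,1)$, its $\hat u$-mass exceeds $p$ by at most
$$\frac{\lambda^2p}{\lambda^2p+1-p}-p=\frac{\lambda^2-1}{\lambda^2/(1-p)+1/p}\le\frac{\lambda^2-1}{(\lambda+1)^2}=\frac\delta2,$$
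by the Cauchy–Schwarz inequality. Hence $\|\hat u-\hat v\|_1\le\delta$, and
$$\mathrm{res}(u,x)-\delta\|u\|_1\le\|u\|_1\|\hat v-x\|_1\le\lambda\,\mathrm{res}(v,x).\qquad∎$$

*Proof of Lemma 2.* **Part 1.** $U_t$ is a linear function minus convex functions. Its first three terms have Lipschitz constants at most $1$, $1$ and $4$. Each $\Psi_{\delta_k}$ has Lipschitz constant at most $4$.

**Part 2.** Put $v^k=(y^k)_+$ and
$$E_k=\sum_s\Big(\mathrm{res}\big(v^k(s,\cdot),x^k(\cdot|s)\big)-\delta_k\|v^k(s,\cdot)\|_1\Big)_+ .$$
By the update rule, $E_k=\sum_s\mathrm{res}(v^k(s,\cdot),x^{k+1}(\cdot|s))$. Also $E_0=0$, since $\delta_0=2$.

Taking positive parts does not increase absolute differences and does not decrease sums, so it does not increase $\Psi$. Lemma 3, applied at each state with $x=x^k(\cdot|s)$, gives
$$E_k\le\frac{1+q^k}{1-q^k}E_{k-1}+\frac4{1-q}\Psi_{\delta_k}(y^{k-1},y^k).$$
Therefore $E_K\le B_q\sum_k\Psi_{\delta_k}(y^{k-1},y^k)$.

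The advantage has mean zero under $\pi_i^t$, and $\pi_i^t$ is within $2\xi$ of $x^K$ at every state. Hence
$$(1-\gamma)\langle v^K,\mathrm{Adv}_{i,\pi^t}\rangle\le\sum_s\mathrm{res}\big(v^K(s,\cdot),\pi_i^t(\cdot|s)\big)\le E_K+(\delta_K+2\xi)\|y^K\|_1 .$$
Replacing $v^K$ by $y^K$ on the left costs at most $\|(-y^K)_+\|_1$. Thus $U_t(\mathbf y)\le0$.

**Part 3.** All agents clip their steps, so $\|\pi^{t,k}-\pi^{t,k-1}\|\le(1-\xi)\delta_{k-1}$. It follows that $\theta\|\pi^{t,k}-\pi^{t,k-1}\|\le\delta_k$. On nonnegative vectors, $\Psi_\delta$ is nonincreasing in $\delta$. The $k$-th term of the sum in $U_t$ is therefore at most $\beta\delta_{k-1}$, and the sum is at most $2\beta/(1-q)$. The claim follows from (1), since occupancy measures are probability vectors. ∎

### A.3 Exponential Weights – Proof of Theorem 3

Take a $(1-\gamma)\epsilon/4$-net $\Sigma$ of $\Pi_i$ with $\log|\Sigma|=O\big(SA\log\frac A{(1-\gamma)\epsilon}\big)$. By the performance difference lemma, rounding a policy to $\Sigma$ changes its value by at most $\epsilon/4$ in every MDP.

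Concavity and part 2 of Lemma 2 give $\mathbb E_{\sigma\sim p_t}U_t((\mu^\sigma_{i,\pi^{t,k}})_k)\le0$. Part 3 then yields
$$\mathbb E_{\sigma\sim p_t}J^\sigma_{i,\pi^t}-J^{\pi_i^t}_{i,\pi^t}\le\frac\epsilon4+\frac{C_q\beta}{1-\gamma}.\tag{4}$$

Exponential weights has regret at most $\sqrt{(T/2)\log|\Sigma|}$ on every sequence of payoffs in $[0,1]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $T=\lceil8\epsilon^{-2}\log|\Sigma|\rceil$, the average regret is at most $\epsilon/4$. Adding the three errors proves (3), with $3\epsilon/4$ in place of $\epsilon$. ∎

### A.4 Polynomial Time – Proof of Theorem 4

Fix an agent and drop its index. Let $\zeta=(1-\gamma)\epsilon/(4\Lambda)$. Suppose that we have a Hilbert space, linear maps $Y_\pi$ determined by the induced kernel, and a vector $w_\sigma$ for each deviation, such that
$$\|w_\sigma\|\le1,\qquad\|Y_\pi w\|_1\le R\|w\|,\qquad\|Y_\pi w_\sigma-\mu^\sigma_\pi\|_1\le\zeta.\tag{5}$$

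In epoch $t$, the agent forecasts $y^k=Y_{\pi^{t,k}}w_t$. The function $f_t(w)=U_t((Y_{\pi^{t,k}}w)_k)$ is concave and $\Lambda R$-Lipschitz, and $f_t(w_t)\le0$. Run supergradient ascent from $w_1=0$ with step size $1/(\Lambda R\sqrt T)$. The standard regret bound (Zinkevich, 2003) gives
$$\frac1T\sum_tf_t(w_\sigma)\le\frac1T\sum_tf_t(w_t)+\frac{\Lambda R}{\sqrt T}\le\Lambda\zeta\qquad\text{for }T=\lceil(R/\zeta)^2\rceil .$$
By (5), the true occupancy measures of $\sigma$ have average score at most $2\Lambda\zeta$. Part 3 of Lemma 2 now gives (3).

A supergradient of $f_t$ is $\sum_kY^*_{\pi^{t,k}}g^k$, where $(g^k)_k$ is a supergradient of the explicit piecewise linear function $U_t$. The agent stores $w_t$ as a sum of such terms, so it only needs to evaluate the matrices $Y_\pi Y_{\pi'}^*$. Below, $P$ and $P'$ denote the induced kernels at $\pi$ and $\pi'$.

**Part (a).** Let $H=\lceil\log(1/\zeta)/(1-\gamma)\rceil$. For a history $\tau=(s_0,a_0,\dots,s_h,a_h)$ with $h<H$, put
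$$Q(\tau)=\rho(s_0)\prod_{l<h}Q(s_{l+1}|s_l,a_l),$$
and define $P(\tau)$ likewise. On functions of the histories with $Q(\tau)>0$, define
$$\|w\|^2=\sum_\tau(1-\gamma)\gamma^hQ(\tau)w(\tau)^2,\qquad(Y_\pi w)(s,a)=\sum_{\tau\text{ ending in }(s,a)}(1-\gamma)\gamma^hP(\tau)w(\tau).$$

Let $w_\sigma(\tau)\in[0,1]$ be the product of the action probabilities of $\sigma$ along $\tau$. For each $h$, the numbers $Q(\tau)w_\sigma(\tau)$ sum to one, so $\|w_\sigma\|\le1$. The vector $Y_\pi w_\sigma$ is the truncated occupancy measure, with error $\gamma^H\le\zeta$. We also have $P(\tau)\le\Gamma^HQ(\tau)$ and $\sum_\tau(1-\gamma)\gamma^hQ(\tau)\le A^H$. By the Cauchy–Schwarz inequality, (5) holds with $R=(\Gamma\sqrt A)^H$. This is $\mathrm{poly}(1/\epsilon)$ for fixed $\gamma,A,\Gamma,\theta$.

The adjoint is $(Y_\pi^*g)(\tau)=g(s_h,a_h)P(\tau)/Q(\tau)$. Hence $Y_\pi Y^*_{\pi'}$ is diagonal, and its entry at $(s,a)$ is
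$$(1-\gamma)\sum_{h<H}\gamma^h(\rho^\top Z^h)(s),\qquad Z(s,s')=\sum_b\frac{P(s'|s,b)P'(s'|s,b)}{Q(s'|s,b)},$$
with $0/0=0$. This can be computed in polynomial time. The construction covers history-dependent $\sigma$ without change.

**Part (b).** By (2), the visitation probability of each state changes by at most $\omega\|\pi-\pi'\|/(1-\gamma)$, and it is always at least $1/M$. The game is therefore $(1/8,0)$-sensitive, and we take $q=1/8$.

Let $Q$ be the induced kernel at the first deployment, which is the uniform policy. Put $\Delta=P-Q$ and $b=\sqrt S/(1-\gamma)$. Since $M\ge S$, we have $\|\Delta\|_F\le2\omega\sqrt{SA}\le1/(4b)$.

Fix a stationary $\sigma$. Let $\mu_0$ be its occupancy measure under $Q$. Let $N(s';s,a)$ be its expected discounted number of visits to $(s,a)$ under $Q$, starting from $s'$. The flow equation gives
$$\mu^\sigma_\pi=\mu_0+\gamma\sum_{s,a,s'}\mu^\sigma_\pi(s,a)\Delta(s'|s,a)N(s';\cdot).$$
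The linear operator on the right has $\ell_1$ norm at most $2\omega/(1-\gamma)<1$. Iterating yields $\mu^\sigma_\pi=\sum_{h\ge0}X_h[\Delta^{\otimes h}]$, where $X_0=\mu_0$ and the tensor $X_h$ has entries
$$\gamma^h\mu_0(s_1,a_1)N(s_1';s_2,a_2)\cdots N(s_h';s,a).$$
For each fixed $(s_1',\dots,s_h')$, these entries are nonnegative and sum to $(\gamma/(1-\gamma))^h$. Thus $\|X_h\|_F\le b^h$.

In the direct sum of the tensor spaces, set
$$w_\sigma=\big(\tfrac12(2b)^{-h}X_h\big)_{h\ge0},\qquad Y_\pi w=2\sum_{h\ge0}w_h\big[(2b\Delta)^{\otimes h}\big].$$
Then $\|w_\sigma\|^2\le1/3$ and $Y_\pi w_\sigma=\mu^\sigma_\pi$. Also $\|Y_\pi w\|_2\le2\sqrt{4/3}\,\|w\|$, so (5) holds with $R=3\sqrt{SA}$. Finally, with $\Delta'=P'-Q$,
$$Y_\pi Y_{\pi'}^*=4\big(1-4b^2\langle\Delta,\Delta'\rangle\big)^{-1}I.\qquad∎$$

### A.5 Finite Samples – Proof of Theorem 5

Let $\zeta=(1-\gamma)^2\epsilon/(8\Lambda)$. Suppose that all estimated rewards lie in $[0,1]$ and have error at most $\zeta$, and that all estimated kernel rows have $\ell_1$ error at most $\zeta$. By (2), all estimated occupancy measures and values have error at most $\zeta/(1-\gamma)$.

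Part 2 of Lemma 2 holds for the estimated forecasts. By part 1, the right side of (4) grows by at most $\Lambda\zeta/(1-\gamma)^2=\epsilon/8$. The average regret grows by at most $2\zeta/(1-\gamma)\le\epsilon/8$. The slack in Section A.3 absorbs both errors.

To obtain the estimates, record $(s,a,r,s')$ at an independent geometric time in each fresh trajectory. Every pair $(s,a)$ has probability at least $\xi/(MA)$. Given $(s,a)$, the reward has mean $\bar r_{i,\pi}(s,a)$ and $s'$ has law $P_{i,\pi}(\cdot|s,a)$. Apply a Chernoff bound to the visit counts, and Hoeffding's inequality to the rewards and to each subset of next states. A union bound shows that
$$O\Big(\frac{MA}{\xi\zeta^2}\Big(S+\log\frac{nSATK}p\Big)\Big)$$
trajectories per deployment suffice. ∎

### A.6 A Hard Fixed-Point Problem

We need a map that is Lipschitz in $\ell_\infty$ and hard to solve on average over the coordinates. We include a direct construction.

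**Lemma 4.** *There are absolute constants $c_1,d_0>0$ with the following property. For $d\ge d_0$ and $\kappa\in(0,1/3]$, there is a random map $u:[-1,1]^d\to[-\kappa,\kappa]^d$ that is $(1+\kappa)$-Lipschitz in $\ell_\infty$. The output $z$ of any algorithm that evaluates $u$ at most $e^{c_1d}$ times satisfies*
$$\mathbb E\,\tfrac1d\|u(z)-z\|_2^2\ge c_1\kappa^4 .$$

*Proof.* In this proof, write $|x|=\|x\|_1/d$ and $x\cdot v=\langle x,v\rangle/d$ for vectors. Let $N=\lceil e^{d/10^5}\rceil$, and draw $v_0,\dots,v_N$ independently and uniformly from $\{\pm1\}^d$. Let $\mathcal E$ be the event that $v_j\cdot v_l\in[-0.01,0.01]$ for all $j\ne l$. By Hoeffding's inequality, $\Pr(\mathcal E)\ge1-(N+1)^2e^{-d/20000}$, which tends to one. We define the map conditionally on $\mathcal E$.

**Construction.** Let $p(t)$ be the polygonal path with $p(j)=v_j$, extended as a constant for $t\le0$ and for $t\ge N$. Put
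$$D(x)=\min_t|x-p(t)|,\qquad m_l(x)=(x\cdot v_l-1/4)_+ .$$
Suppose that $x$ is at distance less than $0.2$ from the segment $[v_j,v_{j+1}]$. Then
$$x\cdot v_l<0.21\quad(l\notin\{j,j+1\}),\qquad\max(x\cdot v_j,\,x\cdot v_{j+1})>0.29.\tag{6}$$
Thus $t(x)=\sum_ll\,m_l(x)/\sum_lm_l(x)$ lies in $[j,j+1]$. Near $x$ it equals $j+m_{j+1}/(m_j+m_{j+1})$, with denominator at least $0.04$. It is therefore locally Lipschitz with an absolute constant.

Let $\mathrm{sh}(D)$ equal $2$ for $D\le0.05$ and $-2$ for $D\ge0.1$. Let $\alpha(D)$ equal $0$ for $D\le0.1$ and $1$ for $D\ge0.15$. Interpolate both linearly. With $D=D(x)$, define
$$F(x)=(1-\alpha(D))\,p\big(t(x)+\mathrm{sh}(D)\big)+\alpha(D)\,v_0,$$
which means $F(x)=v_0$ when $D\ge0.15$. The map $F$ sends the cube to itself and is locally Lipschitz from $|\cdot|$ to $\ell_\infty$, with an absolute constant $\Lambda_0\ge1$. Since the cube is convex,
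$$\|F(x)-F(x')\|_\infty\le\Lambda_0|x-x'|\le\Lambda_0\|x-x'\|_\infty .$$

**Approximate fixed points lie near the end of the path.** Suppose that $m_{N-1}(x)=m_N(x)=0$. We claim that $|F(x)-x|\ge0.05$. Let $[v_j,v_{j+1}]$ be a nearest segment.

- If $0.05\le D\le0.1$ or $D\ge0.15$, then $F(x)$ is on the path, so $|F(x)-x|\ge D$.
- If $D<0.05$, then $j\le N-2$ by (6), and $F(x)$ is a convex combination of vertices $v_l$ with $l\ge j+2$. Its products with $v_j$ and $v_{j+1}$ are at most $0.01$, so (6) gives $|F(x)-x|\ge0.28$.
- If $0.1<D<0.15$ and $j=0$, then $F(x)=v_0$ is on the path. If instead $j\ge1$, then $F(x)$ is a convex combination of vertices with $l\le j-1$, and again $|F(x)-x|\ge0.28$.

**Queries advance slowly.** Let $F_J$ be the same construction for $v_0,\dots,v_J$. Set $F_J\equiv v_0$ if these vectors violate the condition in $\mathcal E$. On $\mathcal E$, if $m_l(x)=0$ for all $l>J-3$, then $F(x)=F_J(x)$. Indeed, by (6), every segment at distance less than $0.2$ has $j\le J-3$. So $\min(D,0.2)$ and $t(x)$ are unchanged, and $p$ is evaluated at an argument of at most $J$.

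Let the algorithm make $k_0\le N/3-1$ queries, and count its output as one more. Without conditioning on $\mathcal E$, simulate it by answering the $k$-th query with $F_{3k}$. The $k$-th query is then independent of every $v_l$ with $l>3k-3$. By Hoeffding's inequality, with probability at least $1-N^2e^{-d/32}$, all these weights $m_l$ vanish at the $k$-th query, for every $k$.

When this happens and $\mathcal E$ holds, the simulation agrees with the true run, and the output has $m_{N-1}=m_N=0$. For large $d$, the output therefore satisfies $|F(x)-x|\ge0.05$ with conditional probability at least $1/2$.

**Damping.** Let $x$ be $z/\kappa$ clipped to the cube, let $\lambda=\kappa/\Lambda_0$, and set
$$u(z)=\kappa\big((1-\lambda)x+\lambda F(x)\big).$$
This map is $(1+\kappa)$-Lipschitz, and each evaluation takes one query to $F$. Since $\kappa x_j$ is the projection of $z_j$ onto $[-\kappa,\kappa]$, which contains $u_j(z)$, we have $|u(z)-z|\ge\kappa\lambda|F(x)-x|$. The Cauchy–Schwarz inequality completes the proof. ∎

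### A.7 Single-Agent Lower Bounds – Proof of Theorem 6

The actions are $\pm1$. The states include the initial state $s_0$, an absorbing state $\bot$, and $1,\dots,d$. All rewards are $1/2$ unless specified otherwise. Let $z_j$ be the mean action of $\pi$ at state $j$, so that $\|z-z'\|_\infty\le\|\pi-\pi'\|$. Let $u=u(z)$ be the map of Lemma 4 with $\kappa=\eta/3$, and note that $(1+\kappa)/(1-\kappa)\le1+\eta$.

In each game below, a deployment can be simulated with one evaluation of $u$. Drawing $\pi$ from the learner's output mixture and applying Lemma 4 gives
$$\mathbb E\,\tfrac1d\|u-z\|_2^2\ge c_1(\eta/3)^4.\tag{7}$$
We bound the gap from below by the average gain of the two deviations "always play $b$", for $b=\pm1$. We use the identity
$$\tfrac12\sum_{b=\pm1}(1+bu_j)(b-z_j)(u_j-z_j)=(u_j-z_j)^2.\tag{8}$$
A lower bound in expectation over $u$ implies the same bound for some fixed $u$.

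**Parts (a) and (b).** Fix $p\in(0,1]$. Action $b$ at $s_0$ leads to $j$ with probability $p(1+bu_j)/(2d)$, and otherwise to $\bot$. State $j$ is absorbing, with reward
$$r_\pi(j,a)=\tfrac12+\tfrac18(a-z_j)(u_j-z_j)\in[0,1].$$
The deployed policy has value exactly $1/2$. By (8), the two deviations gain $\gamma p\|u-z\|_2^2/(16d)$ on average. By (7), the expected gap is $\Omega(\gamma p\eta^4)$.

For (a), take $p=1$. Every state visitation probability of a fixed deviation is a fixed nonnegative combination of $1$ and the numbers $1\pm u_j$. Its logarithm is therefore $(1+\kappa)/(1-\kappa)$-Lipschitz.

For (b), take $\eta=1$ and $p=\omega/2$. The rows at $s_0$ are $(4p/3)$-Lipschitz in $\ell_1$. No other transition depends on $\pi$ and $s_0$ is visited once, so the game is also $(0,\omega)$-sensitive.

**Part (c).** Let $m=\lceil(1+\eta)/L\rceil$ and $\alpha_j=\operatorname{artanh}(u_j)/m$. Add the states $(j,b,l)$ for $|l|<m$. Also add two absorbing states, *win* with reward $1$ and *lose* with reward $0$. The transitions are as follows.

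- Action $b$ at $s_0$ leads to $(j,b,0)$ for a uniformly random $j$.
- At $(j,b,l)$, the index $l$ moves by $\pm1$ with probability $e^{\pm b\alpha_j}/(2\cosh\alpha_j)$, whatever the action. Position $m$ is the state $j$, and position $-m$ is $\bot$.
- Action $a$ at $j$ leads to *win* with probability $\frac12+\frac{(a-z_j)(u_j-z_j)}{24m}$, and otherwise to *lose*.

The rewards are fixed and there are $O(md)$ states.

*Responsiveness.* The log probability of a step of the walk is $(1+\kappa)$-Lipschitz in $\alpha_j$, because $|\tanh\alpha_j|\le\kappa$. Also $\alpha_j$ is $(1+\kappa)/(m(1-\kappa^2))$-Lipschitz in $\pi$. The product of these constants is at most $(1+\eta)/m\le L$.

The function $(a-z_j)(u_j-z_j)$ is bounded by $8/3$ and is $6$-Lipschitz. So both outcomes at $j$ have probability at least $1/4$, and their logarithms are $(1/m)$-Lipschitz. The game is thus $L$-responsive.

*Gap.* Let $\tau$ be the exit time of the walk from $(-m,m)$. For the unbiased walk $(l_h)$, the martingale $\cosh(\varphi l_h)/\cosh^h\varphi$ gives $\mathbb E\cosh^{-\tau}\varphi=1/\cosh(m\varphi)$. By symmetry, each barrier contributes half.

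A path that exits at $m$ has likelihood ratio $e^{bm\alpha_j}\cosh^{-\tau}\alpha_j$ relative to the unbiased walk. Define $\varphi_j>0$ by $\cosh\varphi_j=\cosh\alpha_j\cosh\chi$. Under the deviation $b$, the discounted probability of reaching $j$ is
$$\frac\gamma d\cdot\frac{e^{bm\alpha_j}}{2\cosh(m\varphi_j)}=w_j(1+bu_j),\qquad w_j=\frac{\gamma\cosh(m\alpha_j)}{2d\cosh(m\varphi_j)}.$$
Since $\varphi_j\le|\alpha_j|+\chi$, we have $w_j\ge\gamma e^{-m\chi}/(2d)$.

The deployed policy again has value $1/2$. By (8), the average gain of the two deviations is
$$\frac{\gamma}{24m}\sum_jw_j(u_j-z_j)^2\ge\frac{\gamma^2e^{-m\chi}}{48m}\cdot\frac{\|u-z\|_2^2}{d}.$$
Now use (7), $m\le(1+\eta)/L+1\le3/L$ and $e^{-\chi}\ge\gamma/2$. ∎

### A.8 Strong Coupling – Proof of Theorem 7

Let $f(g,z)=(2g+z)/(2+gz)$. On $[-1,1]^2$ it takes values in $[-1,1]$, with $|\partial_gf|\le4$ and $|\partial_zf|\le2$. The odd function $\psi(g)=f(g,g)$ has derivative at least $5/4$ on $[-1/3,1/3]$. Its inverse therefore maps this interval into itself and is $(4/5)$-Lipschitz. Let $m$ be the least integer with $4(4/5)^m\le L$.

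Both agents have actions $\pm1$. The states are $s_0$, an absorbing state $\bot$, and $(j,l)$ for $j\le d$ and $0\le l\le m$. Let $z_{ijl}$ be the mean action of agent $i$ at $(j,l)$. Put $z=(z_{1jm})_j$, take $u=u(z)$ from Lemma 4 with $\kappa=1/3$, and let $\alpha_j=\psi^{-m}(u_j)$. The transitions are as follows.

- From $s_0$, go to $(j,0)$ with probability $(1+a_1\alpha_j)(1+a_2\alpha_j)/(4d)$.
- From $(j,l)$ with $l<m$, go to $(j,l+1)$ with probability $(2+a_1a_2)/4$.
- All remaining probability goes to $\bot$.

Only the first transition depends on $\pi$, and it leads to $\bot$ with probability at least $5/9$. Its log probabilities are $3$-Lipschitz in $\alpha$ for the $\ell_\infty$ norm, hence $4(4/5)^m$-Lipschitz in $\pi$, as required.

Suppose that agent $i$ always plays $b$. We have $(1+bg)(2+bz)=(2+gz)(1+bf(g,z))$. By induction, the probability of reaching $(j,l)$ is $w_{ijl}(1+bg_{ijl})$, where $w_{ijl}$ does not depend on $b$ and
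$$g_{ij0}=\alpha_j,\qquad g_{i,j,l+1}=f(g_{ijl},z_{3-i,j,l}),\qquad w_{ijl}\ge\frac{4^{-l}}{6d}.$$

Give both agents the reward $\frac12+\frac1{16}\sum_i(a_i-z_{ijl})(g_{ijl}-z_{ijl})$ at $(j,l)$, and $1/2$ elsewhere. The term of an agent who follows $\pi$ has mean zero. Let $e_j=\max_{i,l}|g_{ijl}-z_{ijl}|$. By (8), the gain averaged over $i$ and $b$ is at least
$$\frac{(1-\gamma)\gamma^{m+1}4^{-m}}{192\,d}\sum_je_j^2 .$$

Fix $j$, and put $D_l=\max_i|g_{ijl}-\psi^l(\alpha_j)|$. Then $D_0=0$ and $D_{l+1}\le4D_l+2(D_l+e_j)$. Hence $|u_j-z_j|\le D_m+e_j\le6^me_j$.

Each deployment can again be simulated with one evaluation of $u$. By Lemma 4, the expected gap is $\Omega((1-\gamma)\gamma^{m+1}144^{-m})$. Since $m=O(\log(1/L))$ and $L\le1/2$, this is at least $L^C$ for some $C=C(\gamma)$. ∎

### A.9 Proofs of Theorems 1 and 2

*Theorem 1.* Fix $\theta\in(0,1)$. In an $L$-responsive game, the induced kernel at the uniform policy serves as $Q_i$ in Theorem 4(a), with $\Gamma=e^{2L}$. Lemma 1 and Theorem 4(a) give the upper bound below, together with the stated algorithmic properties. Theorem 6(c) gives the lower bound. For every $\eta\in(0,1]$ and all sufficiently small $L$,
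$$c\gamma^3\eta^4L\,e^{-(1+\eta)\chi/L}\le\epsilon^*(L)\le\frac{15\,C_\theta}{(1-\gamma)(1-\theta^2)}\,e^{-\theta^2\chi/L}.$$
Take logarithms, multiply by $L$, and let $L\to0$. Then let $\eta\to0$ and $\theta\to1$. ∎

*Theorem 2.* For positive numbers $y,y'$ we have $|y-y'|/(y+y')=\tanh(\frac12|\log(y/y')|)$. The condition of the theorem therefore implies $(\theta,0)$-sensitivity. If $\theta\le1$, apply Theorem 3 with $(\theta,\beta)=(1,0)$. If $\theta>1$, apply Theorem 6(a) with $\eta=\min(\theta-1,1)$. ∎
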